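# Coresets for Mixture Models of Any Kernel: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\varepsilon$-coreset of a data set is a weighted subset on which every model from a given family has the same loss as on the whole set, up to a factor of $1\pm\varepsilon$. For points on a polynomial grid, mixtures of Gaussians of any shape have coresets of polylogarithmic size. Kfir [Kfi19] asked which kernels can take the place of the Gaussian.

We answer this question for all continuous nonnegative semialgebraic kernels defined over $\mathbb Q$. No convexity, symmetry or monotonicity is assumed. Call a kernel *doubling* if, along every polynomial curve, its maximum on $[0,2]$ is at most a constant times its maximum on $[0,1]$. The constant may depend on the degree of the curve.

If the kernel is doubling, then for all fixed $k$ and $d$, any $n$ points of $\{-M,\dots,M\}^d$ have an $\varepsilon$-coreset of size $\varepsilon^{-2}\log^{O(1)}(nM)$ for its $k$-mixtures of any shape. If it is not doubling, then in some fixed dimension there are $n$ points on a polynomial grid of which none can be dropped, whatever the approximation factor.

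## 1 Introduction

### 1.1 Background

**Mixtures of any kernel.** Fix a function $V:\mathbb R^r\to[0,\infty)$, called the kernel. A *$k$-mixture* in $\mathbb R^d$ is a tuple $\theta=((\omega_i,A_i,b_i))_{i=1}^k$, where $A_i\in\mathbb R^{r\times d}$, $b_i\in\mathbb R^r$, $\omega_i>0$ and $\sum_i\omega_i\le1$. Its cost at $p\in\mathbb R^d$ is

$$
\phi(p,\theta)=-\ln\sum_{i=1}^k\omega_i\exp\big(-V(A_ip+b_i)\big). \tag{1}
$$

The matrices are unrestricted, so the components have any shape. The kernel $\|w\|^2/2$ gives Gaussian mixtures, and $\|w\|$ gives Laplacian mixtures. Already for $k=1$, formula (1) contains every multi-index loss $V(Ap+b)$. Examples are projective clustering, regression, and networks with a free first layer.

**Which kernels can be compressed?** Coresets are usually designed for one loss at a time, and similar losses can behave very differently. The kernels $|w|$ and $\min(|w_1|,|w_2|)$ have small coresets on a grid, whereas $\max(w,0)$ does not. The thesis [Kfi19] ends by asking for the family of kernels to which its approach extends. We give a necessary and sufficient condition for small coresets to exist.

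### 1.2 Related Work

**Gaussian mixtures.** Coresets for mixtures with bounded eigenvalues were given in [FFK11, LFKF18]. In [Kfi19], the restriction on shapes is removed for grid inputs by a reduction to projective clustering.

**Projective clustering.** Small coresets do not exist for arbitrary real inputs [Har04]. On a grid, Edwards and Varadarajan [EV05] obtained polylogarithmic $\ell_\infty$-coresets; see also [TWZ+22]. Varadarajan and Xiao [VX12] turned these into sensitivity bounds. Combined with linearization [AHV04], these methods apply to losses that are comparable to a minimum of powers of nonnegative polynomials.

**Families of losses.** Sufficient conditions are known for near-convex functions [TMF20] and for generalized linear models [JLLS24]. These results give much better dependence on $d$ than ours, but they do not cover mixtures. Lower bounds for particular one-sided losses use points in convex position [MSSW18, JLLS24]. Our lower bound uses the same idea.

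**Comparison to the most related result.** The reduction in [Kfi19] writes a Gaussian as a squared distance to a subspace. A general doubling kernel has no such representation, and it need not be comparable to any positive combination of polynomials (Example 8.3). Our proof therefore does not use projective clustering coresets.

### 1.3 Our Contribution

**(i) A dichotomy.** Doubling kernels have polylogarithmic coresets for all fixed $k$ and $d$. Every other kernel admits no compression in some fixed dimension. See Theorem 8.1.

**(ii) A general upper bound.** Every doubling semialgebraic loss has $\ell_\infty$-coresets of size $\log^{O(1)}M$ on the grid, however it depends on its parameters. A greedy scan finds them in any input order. See Theorem 4.2.

**(iii) Streaming.** Coresets for doubling kernels can be computed in one pass, with polylogarithmic memory and time per point.

**(iv) Explicit classifications.** We work out the condition for radial kernels and for homogeneous piecewise linear kernels. In the latter class, only the kernels of projective clustering are compressible, up to constant factors. See Corollary 8.2.

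### 1.4 Novel Technique: Reduction to a Single Curve

Suppose that the greedy scan keeps more than polylogarithmically many points. A grid has only $O(\log M)$ scales. By repeated pigeonholing, we can therefore zoom in on a kept point $x$ arbitrarily many times. At every level of the zoom, the earlier points occupy a thick set, and the query that singled out $x$ is small on this set.

We then show that these thick sets can be joined to $x$ by a polynomial curve, which contradicts doubling. The difficulty is that the sets are curved, and their widths in different directions shrink at unrelated rates. We encode the entire zoom as one point with power series coordinates. We then delete every term that does not shrink along the zoom, and thickness absorbs the error. What remains can be truncated to the required curve.

### 1.5 Road Map

Section 2 states the problem. Section 3 replaces the mixture cost by a semialgebraic loss. Section 4 reduces coresets to a bound on the length of *ladders*. Sections 5 and 6 prove this bound. Section 7 gives the lower bound, and Section 8 combines the results.

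## 2 Problem Statement

**Notation.** We write $[n]=\{1,\dots,n\}$ and $z_{<i}=(z_1,\dots,z_{i-1})$. Throughout, $M\ge4$ and $L=\log_2M$. Constants in $O(\cdot)$ and $\asymp$ may depend on the loss, $d$ and $k$. A semialgebraic set or function is interpreted in every real closed extension field by its defining formula.

**Definition 2.1 (loss, kernel).** A *loss* is a function $f:\mathbb R^d\times\Theta\to[0,\infty)$ such that $f(\cdot,\theta)$ is continuous for each $\theta$, and whose graph is a Boolean combination of polynomial inequalities with integer coefficients. A *kernel* is a loss without parameters.

**Definition 2.2 (doubling).** A loss $f$ is *doubling* if for every $D\ge1$ there is $C_D$ such that

$$
\max_{s\in[0,2]}f(\gamma(s),\theta)\le C_D\max_{s\in[0,1]}f(\gamma(s),\theta)
$$

for all $\theta\in\Theta$ and all polynomial maps $\gamma:\mathbb R\to\mathbb R^d$ of degree at most $D$.

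By reparametrizing and iterating, a doubling loss satisfies

$$
\max_{s\in I}f(\gamma(s),\theta)\le C\max_{s\in J}f(\gamma(s),\theta) \tag{2}
$$

for all compact intervals $J\subseteq I$. Here $C$ depends only on $f$, $D$ and an upper bound on $|I|/|J|$.

**Definition 2.3 ($\varepsilon$-coreset).** An $\varepsilon$-coreset of a finite multiset $P$ is a subset $S$ with positive weights $u$ such that, for every $k$-mixture $\theta$,

$$
\sum_{p\in S}u(p)\phi(p,\theta)\in(1\pm\varepsilon)\sum_{p\in P}\phi(p,\theta).
$$

**From likelihood to $\phi$.** Suppose that $r=d$ and $\kappa=\int e^{-V}<\infty$. Consider the densities $\kappa^{-1}|\det A_i|e^{-V(A_ip+b_i)}$, mixed with probabilities $\pi_i$. Their negative log-likelihood is (1) with $\omega_i=\pi_i|\det A_i|/\kappa$. A coreset therefore approximates it whenever $\sum_i\omega_i\le1$. For Gaussians, this holds under the usual lower bound $1/(2\pi)$ on the eigenvalues. In general, normalizing the $\omega_i$ changes the cost by a term that does not depend on $p$ [FFK11].

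We use the following consequence of cylindrical algebraic decomposition.

**Fact 2.4 [BPR06, Chapter 11].** Consider a formula over a real closed field with $O(1)$ variables, whose polynomials have degree $O(1)$. However many polynomials it contains, it is equivalent to a quantifier-free formula whose polynomials have degree $O(1)$. If the coefficients are $O(L)$-bit integers, then so are the new coefficients. In that case, the new formula is computable in time polynomial in $L$ and the length of the old one.

## 3 From Mixtures to Semialgebraic Losses

**Lemma 3.1.** The absolute value of an integer polynomial in $(p,\theta)$ is doubling. If $V$ is a doubling kernel, then $V(Ap+b)$ is a doubling loss. If $f$ and $f'$ are doubling, then so are $f+f'$, $ff'$, $\max(f,f')$, $\min(f,f')$, and $f^a$ for rational $a>0$.

*Proof.* The first claim is the equivalence of norms on polynomials of bounded degree. The second holds because affine maps do not increase the degree of a curve.

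For the third, fix $D$. By cell decomposition, $[0,1]$ splits into a bounded number of intervals on which both $f(\gamma(s),\theta)$ and $f'(\gamma(s),\theta)$ are monotone. Let $s_0$ be the midpoint of the longest interval. The value of each function at $s_0$ is its maximum over one half of that interval. By (2), both values are within a constant factor of the respective maxima over $[0,2]$. The claim follows. ∎

**Lemma 3.2.** Let $V$ be a doubling kernel. There is a doubling loss $f$ such that every $k$-mixture $\theta$ has a parameter $\theta'$ with $\phi(\cdot,\theta)\asymp f(\cdot,\theta')$.

*Proof.* Put $V_i=V(A_ip+b_i)$ and define

$$
f=\kappa_0+F_1+F_2,\qquad F_1=\min_i(V_i+\kappa_i),\qquad F_2=\sum_i\omega_i\min(1,V_i).
$$

Here the $\kappa_i$ and $\omega_i$ are free nonnegative parameters. This loss is doubling by Lemma 3.1.

Normalizing the weights of $\theta$ subtracts a nonnegative constant from $\phi$, which we take as $\kappa_0$. So assume $\sum_i\omega_i=1$ and $\kappa_0=0$. Set $\kappa_i=\ln(\max_j\omega_j/\omega_i)$. Then

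$$
|\phi-F_1|\le\ln k,\qquad F_2/2\le1-e^{-\phi}\le F_2 .
$$

In particular, $F_2\le2\phi$. If $F_2\ge1/(2k)$, then $\ln k=O(F_2)$, so $\phi\asymp F_1+F_2$. Otherwise $\phi\le2F_2$, and the heaviest component gives $F_1\le kF_2$. Again $\phi\asymp F_1+F_2$. ∎

## 4 From Coresets to Ladders

The following is a multiplicative form of the semi-ladders of [FPST19].

**Definition 4.1 (ladder).** For $R\ge1$, an *$R$-ladder* for $f$ is a sequence of points $p_1,\dots,p_m$ with parameters $\theta_1,\dots,\theta_m$ such that $f(p_j,\theta_j)>R\,f(p_i,\theta_j)$ whenever $i<j$.

Our main technical result is proved in Sections 5 and 6.

**Theorem 4.2.** For every doubling loss there is an integer $c\ge1$ such that, for all $M\ge4$, every $c$-ladder in $\{-M,\dots,M\}^d$ has length at most $L^c$.

The passage from this bound to coresets follows [VX12, Kfi19].

**Lemma 4.3.** Let $V$ be doubling. Every multiset of $n$ points in $\{-M,\dots,M\}^d$ has an $\varepsilon$-coreset of size $\varepsilon^{-2}\log^{O(1)}(nM)$. Given $n$, an $\varepsilon$-coreset can be computed in one pass with probability $1-\delta$. The memory and the time per point are $(\varepsilon^{-1}\log(nM/\delta))^{O(1)}$.

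*Proof.* Take $f$ from Lemma 3.2 and $c$ from Theorem 4.2.

**Greedy scan.** Keep the first point. Keep each later point $p$ if, for some $\theta$, the value $f(p,\theta)$ exceeds $c$ times the loss of every point kept so far. The kept points form a $c$-ladder, so there are at most $L^c$ of them. For every $\theta$, their maximum loss is within a factor $c$ of the maximum over the input. By Fact 2.4, each test takes $L^{O(1)}$ time.

**Sensitivity.** Remove the kept points and repeat the scan, thus partitioning the input into layers. For a point $p$ in layer $j$ and any $\theta$, each of the first $j$ layers contains a point of loss at least $f(p,\theta)/c$. Hence $p$ contributes at most a fraction $c/j$ of the total loss. By Lemma 3.2, its sensitivity for $\phi$ is bounded by some $s(p)\asymp1/j$. The sum of these bounds is $t=O(L^c\log(2n))$. For weighted input, apply this to each dyadic weight class separately.

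**Sampling.** By [FL11, BFL16], sampling $O(t\varepsilon^{-2}(d'\log t+\log(1/\delta)))$ points in proportion to $s$, and reweighting them, gives an $\varepsilon$-coreset with probability $1-\delta$. Here $d'$ bounds the VC-dimension of the sets $\{(p,a):a\,\phi(p,\theta)\le\lambda\}$. These sets form a definable family in the o-minimal structure $\mathbb R_{\exp}$ [Wil96], so $d'=O(1)$ [vdD98, Chapter 5].

**Streaming.** Use a merge-and-reduce tree [HM04] with block size $B$. At each node, use error $O(\varepsilon/\log n)$ and failure probability $\delta/n$. One reduction changes weights by factors between $B^{-O(1)}$ and $B^{O(1)}$. There are thus $O(\log n\log B)$ weight classes, and $B=(\varepsilon^{-1}\log(nM/\delta))^{O(1)}$ suffices. ∎

## 5 From Ladders to Nested Charts

In Sections 5 and 6, we assume that Theorem 4.2 fails for $f$ and prove that $f$ is not doubling. We may assume $f>0$. Indeed, adding a new positive parameter to $f$ preserves both the doubling property and all ladders.

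Thus for every integer $R\ge1$ there are $M$ and an $R$-ladder of length $m>L^R$. Its points are distinct, so $2^R<m\le(2M+1)^d$. In particular $R=O(L)$, and $L\to\infty$ as $R\to\infty$. Constants in $O(\cdot)$ do not depend on $R$.

### 5.1 Control functions

A *term* is an expression built from variables and real constants using:

- addition and multiplication;
- the maps $a\mapsto a^{-1}$, with $0^{-1}=0$, and $a\mapsto|a|^{1/l}$;
- *restricted Nash functions*. These are functions that are semialgebraic and analytic near a cube $[-1,1]^l$, redefined to be $0$ outside that cube.

The next lemma is the semialgebraic version of a result of [DMM94].

**Lemma 5.1.** For every semialgebraic $\varphi:\mathbb R^a\to\mathbb R$ there are finitely many terms such that, at each point, $\varphi$ agrees with one of them.

*Proof.* Let $F\supseteq\mathbb R$ be real closed and $z\in F^a$. The values of all terms at $z$ form a subfield $F_0$. Its natural valuation has residue field $\mathbb R$ and a divisible value group. It is henselian, because a simple real root of a real polynomial is locally an analytic semialgebraic function of the coefficients. Hence $F_0$ is real closed, and it contains $\varphi(z)$. By the compactness theorem, finitely many terms suffice. ∎

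Fix such terms. The *control functions* of $\varphi$ are the following finitely many semialgebraic functions:

- all subterms of the chosen terms;
- the indicator of $\{\varphi=T\}$, for each chosen term $T$;
- the indicator of $\{(T_1,\dots,T_l)\in[-1,1]^l\}$, for each subterm $G(T_1,\dots,T_l)$ with $G$ restricted Nash.

**Lemma 5.2.** Let $g(z,\beta)$ be semialgebraic and let $a>0$ be a constant. For every $\beta$, there is a set of volume at most $M^{-a}$ outside which the following holds on $[-2M,2M]^d$. Either $g(z,\beta)=0$, or $\log|g(z,\beta)|$ lies in one of $O(1)$ intervals of length $O(L)$ that do not depend on $z$.

*Proof.* Some nonzero polynomial $\sum_lq_l(z)Z^l$ of degree $O(1)$ vanishes on the graph of $g(\cdot,\beta)$. By the multivariate Remez inequality [BG73], outside a set of volume $M^{-a}$, each nonzero $|q_l|$ is within a factor $M^{O(1)}$ of its maximum on the box. At a nonzero root $Z$, the two largest terms of the polynomial are comparable. Hence $|Z|^{l-l'}\asymp|q_{l'}(z)/q_l(z)|$ for some $l\ne l'$. ∎

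### 5.2 Thick sets

For each $i\in[d]$, we will choose a semialgebraic function $\varphi_i(z_{<i},\beta)$. The family $\mathcal F_i=\{\varphi_i(\cdot,\beta)\}_\beta$ will contain $0$ and be closed under adding constants.

An *$N$-set* in $\mathbb R^i$ is a Boolean combination of at most $N$ conditions $z_l<\psi(z_{<l})$ or $z_l>\psi(z_{<l})$, where $l\le i$ and $\psi\in\mathcal F_l$. An *$i$-slab of radius $\rho$* is a set $\{z\in\mathbb R^d:|z_i-\psi(z_{<i})|\le\rho\}$ with $\psi\in\mathcal F_i$.

**Lemma 5.3.** The families can be chosen so that all of the following are $O(1)$-sets:

(a) the sets $\{f(\cdot,\theta)\le\lambda\}\subseteq\mathbb R^d$;

(b) the sets $\{\psi<\psi'\}\subseteq\mathbb R^{i-1}$, for $\psi,\psi'\in\mathcal F_i$;

(c) the sets $\{a\le g(\cdot,\beta)\le a'\}\subseteq\mathbb R^{i-1}$, for each control function $g$ of $\varphi_i$.

*Proof.* Consider a finite list of semialgebraic families of subsets of $\mathbb R^i$. By cell decomposition in the variable $z_i$, each member is a bounded Boolean combination of two kinds of sets. The first kind compares $z_i$ with a function from one fixed semialgebraic family. The second kind is a cylinder over a member of a finite list of semialgebraic families in $\mathbb R^{i-1}$.

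Apply this to (a) with $i=d$. Enlarge the resulting family of functions by $0$ and by constant shifts to obtain $\mathcal F_d$. Add the families (b) and (c) for $i=d$ to the list in $\mathbb R^{d-1}$. Continue in the same way with $i=d-1,\dots,1$. ∎

For $X\subseteq\mathbb R^i$ and $\rho>0$, define

$$
\pi_\rho X=\big\{z'\in\mathbb R^{i-1}:\ \{z'\}\times[a-\rho,a+\rho]\subseteq X\text{ for some }a\big\}.
$$

For $\sigma\in(0,\infty)^d$, a set $X\subseteq\mathbb R^d$ is *$\sigma$-thick* if $\pi_{\sigma_1}\cdots\pi_{\sigma_d}X\neq\emptyset$. Here $\mathbb R^0$ is a single point. Thickness is preserved when $X$ grows or $\sigma$ decreases.

**Lemma 5.4.** There is a constant $c_0$ with the following property. For $N\ge2$, an $N$-set that is not $\sigma$-thick is covered by at most $N^{c_0}$ slabs, each of which is an $i$-slab of radius $\sigma_i$ for some $i$.

*Proof.* Let $X\subseteq\mathbb R^i$ be an $N$-set, and let $\psi_1,\psi_2,\dots$ be the functions that its description compares with $z_i$. Whether $z'\in\pi_\rho X$ depends only on the conditions with $l<i$ and on the relative order of the numbers $\psi_a(z')$ and $\psi_a(z')+2\rho$. By Lemma 5.3(b), $\pi_\rho X$ is an $O(N^2)$-set.

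Moreover, if $(z',z_i)\in X$ and $|z_i-\psi_a(z')|>\rho$ for every $a$, then $z'\in\pi_\rho X$. Apply this successively for $i=d,\dots,1$, with $\rho=\sigma_i$. A point of the original set outside all the resulting slabs would show that the set is $\sigma$-thick. ∎

A *chart with radii $\rho\in(0,\infty)^d$* is the set of all $z$ that satisfy

$$
|z_i-\varphi_i(z_{<i},\beta_i)|\le\rho_i,\qquad |g(z_{<i},\beta_i)-a_{i,g}|\le|a_{i,g}|/L \tag{3}
$$

for all $i\in[d]$ and all control functions $g$ of $\varphi_i$. The $\beta_i$ and $a_{i,g}$ are the parameters of the chart. Every chart is an $O(1)$-set.

### 5.3 Zooming

We first replace the points of the ladder by cubes $Q_j=p_j+[0,\eta]^d$.

**Lemma 5.5.** There is $\eta\in[M^{-O(1)},1/2]$ such that every $j\in[m]$ has $\theta\in\Theta$ and $\lambda>0$ with

$$
f(\cdot,\theta)>R\lambda\ \text{ on }Q_j,\qquad f(\cdot,\theta)\le\lambda\ \text{ on }Q_1\cup\dots\cup Q_{j-1}.
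$$

*Proof.* Fix $j$. By continuity, the admissible $\eta>0$ form a nonempty interval with left endpoint $0$. This interval is defined by a formula with $O(1)$ variables, namely $\eta$, $\theta$, $\lambda$ and an offset in $[0,\eta]^d$. The polynomials in the formula have degree $O(1)$ and $O(L)$-bit integer coefficients. By Fact 2.4, the right endpoint, if finite, is a root of a nonzero polynomial of the same kind. It is therefore at least $M^{-O(1)}$. ∎

Let $\mu$ be the uniform probability measure on the union of the cubes. Its density is at most $M^{O(1)}$. A slab of radius $\rho$ has measure at most $2\rho/\eta$.

**Lemma 5.6 (one zoom).** There is a constant $c_1$ such that the following holds for large $L$. Let $E$ be a measurable subset of $\bigcup_jQ_j$ with $\mu(E)\ge L^{c_1}/m$. Then there are sets $E^-,E^+\subseteq E$, a vector $\sigma\in(0,\infty)^d$, and a chart $B$ with radii $\sigma/L$, such that:

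(i) every cube that meets $E^-$ precedes every cube that meets $E^+$;

(ii) every $L$-set that contains $E^-$ is $\sigma$-thick;

(iii) $E^+\subseteq B$ and $\mu(E^+)\ge L^{-c_1}\mu(E)$.

*Proof.* Put $\mu_0=L^{-c_0-d-2}\mu(E)$. Since $\mu(E)\ge1/m$, we have $\mu_0\ge M^{-O(1)}$.

**Labels.** For each $i$ separately, let $\rho$ run through the powers of two in increasing order. Start at a value $M^{-O(1)}$ for which every slab has measure less than $\mu_0$. End at the first value that is at least $2M$. At stage $\rho$, as long as some $i$-slab of radius $\rho$ contains unlabelled points of $E$ of measure at least $\mu_0$, select it and give these points the $i$-label $\rho$.

For each $i$, at most $L^{O(1)}$ slabs are selected. The points left unlabelled have measure less than $\mu_0$, because one slab of the last stage contains all the cubes. Also, the points with $i$-label $\rho$ were unlabelled at the end of stage $\rho/2$. Hence every $i$-slab of radius $\rho/2$ meets them in measure less than $\mu_0$.

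**Thickness.** There are $O(L^d)$ label vectors. One of them, say $2\sigma$, is shared by a set $E^*$ with $\mu(E^*)\ge L^{-d-1}\mu(E)$. If $c_1\ge d+2$, each cube has measure $1/m\le\mu(E^*)/3$. We can therefore split the sequence of cubes into an initial and a final part, each carrying at least a third of $E^*$. Let $E^-$ be the initial part of $E^*$.

If (ii) failed, Lemma 5.4 would give $\mu(E^-)\le L^{c_0}\mu_0\le\mu(E^*)/L$. This is a contradiction.

**The chart.** For each $i$, the final part of $E^*$ is covered by $L^{O(1)}$ selected $i$-slabs of radius $2\sigma_i$. It is thus covered by $L^{O(1)}$ $i$-slabs of radius $\sigma_i/L$. Choose one of these for each $i$, so that their intersection contains an $L^{-O(1)}$ fraction of the final part. This fixes the $\beta_i$.

By Lemma 5.2, after discarding at most half of the remaining measure, the values of each $g(\cdot,\beta_i)$ are covered by $O(L^2)$ intervals of the form $[a-|a|/L,\,a+|a|/L]$. Pigeonholing once more fixes the $a_{i,g}$ and leaves the required set $E^+$. ∎

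We now let the number of zooms tend to infinity. For a divisible ordered abelian group $\Gamma$, let $\mathbb R((t^\Gamma))$ be the Hahn field. Its elements are the series $\sum a_\xi t^\xi$ with real coefficients and well-ordered support in $\Gamma$. The valuation $v$ is the least exponent, and $t^\xi$ is a positive infinitesimal for $\xi>0$. This field is real closed. Every real closed extension of $\mathbb R$ embeds over $\mathbb R$ in such a field [Kap42].

**Lemma 5.7 (nested charts).** There is a Hahn field $K=\mathbb R((t^\Gamma))$ with the following data over $K$:

- an infinite element $L>0$;
- a point $x$, a parameter $\theta$, and $\lambda>0$ such that $f(x,\theta)/\lambda$ is infinite;
- charts $B_1,B_2,\dots$ that contain $x$, where $B_j$ has radii $\sigma_j/L$.

For all $j>h\ge1$, the set

$$
X_h=\{f(\cdot,\theta)\le\lambda\}\cap B_1\cap\dots\cap B_h
$$

is $\sigma_j$-thick.

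*Proof.* Fix a number $q$ of zooms and take $R$ large. Start with $E_0^+=\bigcup_jQ_j$. For $j=1,\dots,q$, apply Lemma 5.6 to $E_{j-1}^+$ and obtain $E_j^-$, $E_j^+$, $\sigma_j$ and $B_j$. This is possible because $m>L^R$.

Choose $x\in E_q^+$, and take $\theta$ and $\lambda$ from Lemma 5.5 for the cube of $x$. Then $f(x,\theta)>R\lambda$, and $x$ lies in every $B_j$. For $h<j\le q$, the set $E_j^-$ lies in earlier cubes and in $B_1\cap\dots\cap B_h$. Hence $E_j^-\subseteq X_h$. Since $X_h$ is an $O(q)$-set, it is an $L$-set for large $R$. So it is $\sigma_j$-thick.

All the required conditions are first-order, and we have satisfied any finite number of them in $\mathbb R$. By compactness, they hold together in a real closed extension of $\mathbb R$. Embed this extension in a Hahn field. ∎

## 6 From Nested Charts to a Polynomial Curve

Fix the data of Lemma 5.7. We use three standard facts.

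**Fact 6.1 [DMM94].** Let $\mathbb R_{\rm an}$ be the real field with restricted analytic functions. It is o-minimal, model complete and polynomially bounded. Hahn fields with divisible value groups are elementary extensions of $\mathbb R_{\rm an}$, when analytic functions are evaluated by their Taylor series.

**Fact 6.2 [All62, KKMZ02].** If $\Gamma'$ is nontrivial, divisible and $\aleph_1$-saturated, then $\mathbb R((t^{\Gamma'}))$ is an $\aleph_1$-saturated ordered field. In particular, a decreasing sequence of nonempty semialgebraic subsets of this field has a common point.

**Fact 6.3 [Bau82].** In a valued field extension of a Hahn field $K$, every finite-dimensional $K$-subspace has a basis $(w_s)$ with $v(\sum_sa_sw_s)=\min_sv(a_sw_s)$ for all $a_s\in K$.

### 6.1 Rising series

Fix a nonprincipal ultrafilter on $\mathbb N$; "almost all" refers to it. Let $\Gamma'\supseteq\Gamma$ be the corresponding ultrapower of $\Gamma$. It is $\aleph_1$-saturated. Put $H=\mathbb R((t^{\Gamma'}))\supseteq K$.

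An exponent $\xi=[\xi_j]\in\Gamma'$ is *rising* if, for almost all $j$, the inequality $\xi_j<\xi$ holds in $\Gamma'$. Informally, $t^\xi$ is then a quantity that shrinks along the zoom. A sum of rising exponents is rising, and so is a rising exponent plus an element of $\Gamma$. The exponent $0$ is not rising.

Let $H_+$ be the set of series all of whose exponents are rising. It is a $K$-vector space that is closed under multiplication. For $a\in H$, let $a_+\in H_+$ be the sum of the terms of $a$ with rising exponents. We write $a\sim b$ if $a=b(1+e)$ for some infinitesimal $e$, possibly $0$.

**Lemma 6.4.** Let $\varphi$ be a real semialgebraic function. Let $z$ be a tuple over $K$, and let $y$ be a tuple over $H$ such that all entries of $y-z$ lie in $H_+$. If $g(y)\sim g(z)$ for every control function $g$ of $\varphi$, then $\varphi(y)-\varphi(z)\in H_+$.

*Proof.* The indicator functions take equal values at $y$ and $z$. So one term computes $\varphi$ at both points. We show by induction that $T(y)-T(z)\in H_+$ for each of its subterms $T$. Variables, constants, sums and products are immediate.

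Consider an inverse or a root of $T$. Either $T(y)=T(z)=0$, or $T(y)=T(z)(1+e)$ with $e\in H_+$ infinitesimal. In the second case, expand the geometric or binomial series in $e$.

Consider a subterm $G(T_1,\dots,T_l)$. Its arguments are outside the cube at both points or inside it at both points. In the first case both values are $0$. In the second case, write $T_s(z)=a_s+b_s$ and $T_s(y)=a_s+b_s+e_s$. Here $a_s\in\mathbb R$, while $b_s\in K$ and $e_s\in H_+$ are infinitesimal. In the Taylor expansion of $G(a+b+e)-G(a+b)$ at $a$, every term contains some $e_s$. Hence the difference lies in $H_+$. ∎

### 6.2 Convergent series

A general Hahn series carries too much information to be truncated to a polynomial, so we work in a subfield. A *monomial* is an element $at^\xi$ with $a\in K$ and $\xi\in\Gamma'$. Its *class* is $\xi+\Gamma\in\Gamma'/\Gamma$. Let $\mathcal A\subseteq H$ consist of all elements

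$$
m_0\,G(m_1,\dots,m_l), \tag{4}
$$

where $G$ is a convergent real power series, the $m_s$ are monomials, and $m_1,\dots,m_l$ are infinitesimal.

**Lemma 6.5.** $\mathcal A$ is a real closed field. If $a\in\mathcal A$, then $a_+$ has a representation (4) in which every term of the expansion has a rising class.

*Proof.* For the second claim, keep only those terms of $G$ that give a rising class. A subseries of a convergent power series is convergent.

Clearly $\mathcal A$ is closed under products. To add two elements, factor out the larger of their two monomials $m_0$. The ratio of the smaller to the larger is either an infinitesimal monomial, or a real number plus an infinitesimal of $K$. Hence $\mathcal A$ is a ring.

We claim that every nonzero element has a representation (4) with $G(0)=1$. The proof is a standard Noetherianity argument. Grade the ring of convergent series in $Z_1,\dots,Z_l$ by giving $Z_s$ the class of $m_s$. Write $G_\chi$ for the part of $G$ of class $\chi$. The ideal generated by all the $G_\chi$ is generated by a minimal finite subfamily $G_{\chi_1},\dots,G_{\chi_q}$. By Krull's intersection theorem it contains $G$, so $G=\sum_sG_{\chi_s}U_s$. Taking parts of class $\chi_s$ gives

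$$
G_{\chi_s}\big(1-(U_s)_0\big)=\sum_{s'\ne s}G_{\chi_{s'}}\,(U_{s'})_{\chi_s-\chi_{s'}}.
$$

By minimality, $1-(U_s)_0$ is not a unit. Thus $U_s(0)=1$.

The support of $G_{\chi_s}(m_1,\dots,m_l)$ lies in a single coset of $\Gamma$. Since $K$ is a full Hahn field, this element is a monomial. These monomials have distinct classes, so the nonzero ones have distinct valuations. Factoring out the largest proves the claim.

By the claim, $\mathcal A$ is a field. The claim also shows that every infinitesimal of $\mathcal A$ is a convergent series in infinitesimal monomials with no constant term. Hence $\mathcal A$ is closed under substituting infinitesimals into convergent series, and so it is henselian. Its residue field is $\mathbb R$ and its value group is $\Gamma'$. It is therefore real closed. ∎

**Lemma 6.6.** Let $W\subseteq\mathcal A[Z]$ be a finite-dimensional $K$-vector space. For every $a\in H$ there is $\tilde a\in\mathcal A$ such that $Q(\tilde a)$ and $Q(a)$ have the same sign for all $Q\in W$.

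*Proof.* We may assume that $Z\in W$ and $a\notin\mathcal A$. Then $a$ is transcendental over $\mathcal A$. For nonconstant $Q$, let $\Delta(Q)$ be the maximum of $v(a-b)$ over the roots $b\in\mathcal A[\sqrt{-1}]$ of $Q$. The Newton polygon of $Q(a+Z)$ gives

$$
\Delta(Q)=\max_{l\ge1}\frac{v(Q(a))-v(Q^{(l)}(a))}{l}.
$$

Choose a basis $(Q_s)$ of $W$ such that the values $Q_s(a)$ satisfy Fact 6.3. Let $\Delta$ be the largest $\Delta(Q_s)$ over the nonconstant $Q_s$. For $Q=\sum_sc_sQ_s$ and $l\ge1$,

$$
v(Q^{(l)}(a))\ \ge\ \min_sv(c_sQ_s(a))-l\Delta\ =\ v(Q(a))-l\Delta .
$$

Hence $\Delta(Q)\le\Delta$ for every nonconstant $Q\in W$.

Let $b\in\mathcal A$ be the real part of a root that attains $\Delta$. Then $v(a-b)\ge\Delta$. Add to $b$ the leading term of $a-b$. This gives $\tilde a\in\mathcal A$ with $v(a-\tilde a)>\Delta$. No nonzero $Q\in W$ has a root in the closed interval between $a$ and $\tilde a$. ∎

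### 6.3 Deleting the terms that do not shrink

The following lemma is the central step of the proof.

**Lemma 6.7.** There is $y\in\mathcal A^d$ such that $y-x\in H_+^d$ and $f(y,\theta)\le\lambda$.

*Proof.* Put $\xi_{j,i}=v(\sigma_{j,i}/\sqrt L)$, and let $\xi_i=[\xi_{j,i}]_j\in\Gamma'$. Define $\tau_i=t^{\xi_i}$ and $\tau^{(j)}_i=t^{\xi_{j,i}}$.

**Each $X_h$ is $\tau$-thick over $H$.** Since $\tau^{(j)}_i\le\sigma_{j,i}$, the set $X_h$ is $\tau^{(j)}$-thick for all $j>h$. Thickness of $X_h$ is a semialgebraic condition over $K$ on the vector of radii. It therefore suffices to show that each polynomial over $K$ has the same sign at $\tau$ as at almost all $\tau^{(j)}$.

Group the terms of the polynomial according to the class of their value at $\tau$. Each group sums to $a\tau^e$ for some $a\in K$ and some multi-index $e$. For almost all $j$, the same group sums to $a(\tau^{(j)})^e$ at $\tau^{(j)}$. The nonzero sums at $\tau$ have distinct valuations. The group that dominates at $\tau$ thus dominates at almost all $\tau^{(j)}$, as required.

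**The induction.** Over $H$, put $X_h^i=\pi_{\tau_{i+1}}\cdots\pi_{\tau_d}X_h\subseteq H^i$. We choose $y_1,\dots,y_d\in\mathcal A$ in turn so that

$$
y_i-x_i\in H_+\qquad\text{and}\qquad(y_1,\dots,y_i)\in X_h^i\ \text{ for every }h.
$$

The case $i=0$ is the thickness just proved. The case $i=d$ proves the lemma.

Suppose that $y_{<i}$ has been chosen. The sets

$$
J_h=\big\{a\in H:\ \{y_{<i}\}\times[a-\tau_i,a+\tau_i]\subseteq X_h^i\big\}
$$

are nonempty and decreasing. By Fact 6.2, they have a common point $a$. By Fact 2.4, they are defined by polynomials in $(y_{<i},\tau,a)$ over $K$ whose degrees are bounded independently of $h$. As polynomials in $a$, these lie in one finite-dimensional $K$-subspace of $\mathcal A[Z]$. By Lemma 6.6, we may assume $a\in\mathcal A$.

Write $a-x_i=(a-x_i)_++w$, and set $y_i=x_i+(a-x_i)_+=a-w$. Then $y_i\in\mathcal A$ by Lemma 6.5. Since $a$ lies in every $J_h$, it remains only to prove $|w|\le\tau_i$.

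**The deleted part is small.** Fix $h$, and let $\beta_i$ be the parameter of $B_h$. Both $(y_{<i},a)$ and $(x_{<i},x_i)$ satisfy the conditions (3) of index $i$ for this chart. Since $L$ is infinite, $g(y_{<i},\beta_i)\sim g(x_{<i},\beta_i)$ for all control functions $g$ of $\varphi_i$. Lemma 6.4 gives

$$
\varphi_i(y_{<i},\beta_i)-\varphi_i(x_{<i},\beta_i)\in H_+ .
$$

Thus $a-x_i$ is an element of $H_+$ plus an error of absolute value at most $2\sigma_{h,i}/L$. Every term of $w$ is a term of this error. Therefore

$$
v(w)\ge v(\sigma_{h,i}/L)\qquad\text{for every }h. \tag{5}
$$

Suppose that $w\ne0$, and write $v(w)=[\alpha_j]$. This exponent is not rising. Using (5) with $h=j$, we obtain for almost all $j$

$$
\alpha_j\ \ge\ v(w)\ \ge\ v(\sigma_{j,i}/L)\ >\ \xi_{j,i}.
$$

Hence $v(w)>v(\tau_i)$, and so $|w|<\tau_i$. ∎

### 6.4 Proof of Theorem 4.2

Take $y$ from Lemma 6.7. By Lemma 6.5, we can write $y_i=x_i+m_{0,i}G_i(m_1,\dots,m_l)$, where every term of the expansion has a rising class.

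The classes of these finitely many monomials generate a free abelian subgroup of $\Gamma'/\Gamma$. Choose $\alpha_1,\dots,\alpha_q\in\Gamma'$ that represent a basis, and put $u_s=t^{\alpha_s}$. Then $m_s\in Ku^{e_s}$ and $m_{0,i}\in Ku^{e_{0,i}}$ for some vectors $e_s,e_{0,i}\in\mathbb Z^q$. Define

$$
Y_i(\zeta)=x_i+m_{0,i}\,\zeta^{e_{0,i}}\,G_i\big(m_1\zeta^{e_1},\dots,m_l\zeta^{e_l}\big),\qquad\zeta\in[1/2,2]^q. \tag{6}
$$

For every power $\zeta^e$ in the expansion of $Y_i-x_i$, the exponent $e\cdot\alpha$ is rising.

**The loss is small on the whole family.** We claim that $f(Y(\zeta),\theta)\le\lambda$ for all $\zeta\in[1/2,2]^q\subseteq H^q$. This holds for $\zeta=(1,\dots,1)$. It therefore suffices to show that $u$ and $(\zeta_1u_1,\dots,\zeta_qu_q)$ have the same type over $K$ in the language of $\mathbb R_{\rm an}$.

Suppose that $\iota$ is an elementary map on the definable closure of $K\cup\{u_1,\dots,u_{s-1}\}$ that fixes $K$ and sends each $u_a$ to $\zeta_au_a$. By Fact 6.1, its domain lies in the Hahn field with value group $\Gamma+\mathbb Q\alpha_1+\dots+\mathbb Q\alpha_{s-1}$. So each positive $b$ in the domain is within a real factor of some $t^\xi u_{<s}^e$, with $\xi\in\Gamma$ and $e$ rational. It follows that $v(\iota b)=v(b)\ne\alpha_s$. Hence $b<u_s$ if and only if $\iota b<\zeta_su_s$. By o-minimality, $\iota$ extends by $u_s\mapsto\zeta_su_s$. The claim follows by induction.

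**Back to the reals.** Keep the series $G_i$ and the integer vectors in (6) fixed. Regard $x$, $\theta$, the $m_s$ and the $m_{0,i}$ as unknowns. For every small real $\epsilon>0$, the conditions

$$
|m_1|,\dots,|m_l|\le\epsilon,\qquad f(Y(\zeta),\theta)\le\epsilon f(x,\theta)\ \text{ for all }\zeta\in[1/2,2]^q \tag{7}
$$

have a solution in $H$. By Fact 6.1 they have a real solution. By definable choice, we may take this solution to be an $\mathbb R_{\rm an}$-definable function of $\epsilon$.

The function $f(\cdot,\theta)$ is positive and continuous. Hence there is a positive radius, also definable in $\epsilon$, such that $f(z,\theta)\le2f(Y(\zeta),\theta)$ whenever $z$ is within that radius of $Y(\zeta)$. By polynomial boundedness, there is an integer $N$ such that, for all small $\epsilon$, this radius is at least $\epsilon^N$ and $|m_{0,i}|\le\epsilon^{-N}$.

Truncate each $G_i$ after degree $2N$, and call the resulting map $\tilde Y$. Then $\|\tilde Y-Y\|=O(\epsilon^{N+1})$ on $[1/2,2]^q$. For small $\epsilon$, (7) gives

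$$
f(\tilde Y(\zeta),\theta)\le2\epsilon f(x,\theta)\qquad\text{for all }\zeta\in[1/2,2]^q. \tag{8}
$$

**The curve.** The exponents of $\zeta$ in $\tilde Y-x$ lie in a finite set $\mathcal E\subseteq\mathbb Z^q$ that does not depend on $\epsilon$. For each $e\in\mathcal E$, the exponent $e\cdot\alpha$ is rising. Hence no nontrivial nonnegative integer combination of elements of $\mathcal E$ vanishes. By Gordan's theorem, there is $\nu\in\mathbb Z^q$ with $\nu\cdot e>0$ for all $e\in\mathcal E$. Put

$$
\gamma(s)=\tilde Y(s^{\nu_1},\dots,s^{\nu_q}).
$$

This is a polynomial curve with $\gamma(0)=x$, and its degree is bounded independently of $\epsilon$. There is a fixed $s_0\in(0,1)$ such that (8) applies to $\gamma(s)$ for all $s\in[s_0,1]$. Thus

$$
\max_{s\in[s_0,1]}f(\gamma(s),\theta)\le2\epsilon f(\gamma(0),\theta).
$$

Since $f>0$, letting $\epsilon\to0$ contradicts (2). This proves Theorem 4.2. ∎

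## 7 Lower Bound

**Lemma 7.1.** Suppose that the kernel $V$ has no doubling constant for degree $D$. Put $d=2D$ and $p_i=(i,i^2,\dots,i^d)$. For all $n$, all $j\in[n]$ and all $R>1$, there are $A$ and $b$ such that

$$
V(Ap_j+b)>R\,V(Ap_i+b)\qquad\text{for every }i\in[n]\setminus\{j\}.
$$

*Proof.* Let $N=n^2$. For a curve $\gamma$, write $F(a)=\max_{s\in[0,a]}V(\gamma(s))$. Choose $\gamma$ of degree at most $D$ with $F(2)>R^NF(1)$. Then $F(a+1/N)>R\,F(a)$ for some $a\in\{1,1+1/N,\dots,2-1/N\}$. The maximum $F(a+1/N)$ is attained at some $s^*\in(a,a+1/N]$.

The vector $\gamma\big(s^*-(i-j)^2/N\big)$ is a polynomial in $i$ of degree at most $d$. It therefore equals $Ap_i+b$ for suitable $A$ and $b$. For $i=j$, the argument of $\gamma$ is $s^*$. For every other $i\in[n]$, it lies in $[0,a]$. ∎

## 8 Wrapping All Together

**Theorem 8.1 (dichotomy).** Let $V$ be a kernel.

(i) Suppose that $V$ is doubling. Then for all $d$ and $k$ there is $c$ such that, for every $\varepsilon\in(0,1)$, every multiset of $n$ points in $\{-M,\dots,M\}^d$ has an $\varepsilon$-coreset for $k$-mixtures of size at most

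$$
\varepsilon^{-2}\log_2^c(nM).
$$

Given $n$, an $\varepsilon$-coreset can be computed in one pass with probability $1-\delta$, using $(\varepsilon^{-1}\log_2(nM/\delta))^c$ memory and time per point.

(ii) Suppose that $V$ is not doubling. Then there is $d$ such that, for every $n\ge2$, some $n$-point set $P\subseteq[n^d]^d$ has the following properties for every $k\ge1$. No weighted proper subset of $P$ approximates the cost of all $k$-mixtures within any finite factor. Moreover, any summary that gives such an approximation for the subsets of $P$ must distinguish all $2^n$ of them.

*Proof.* Part (i) is Lemma 4.3.

For (ii), take $P=\{p_1,\dots,p_n\}$ from Lemma 7.1. Use $k$ identical components of total weight $1$, so that $\phi(p,\theta)=V(Ap+b)$. As $R\to\infty$, a weighted set that omits $p_j$ underestimates the cost of $P$ by an unbounded factor. Likewise, the costs of two subsets that differ at $p_j$ differ by an unbounded factor. ∎

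**Corollary 8.2.**

(a) Let $V(w)=\psi(\|w\|)$ be a nonzero kernel with $\psi$ nondecreasing. Then case (i) holds if and only if $\psi(s)>0$ for all $s>0$.

(b) Let $V$ be a positively homogeneous piecewise linear kernel. Then case (i) holds if and only if its zero set is a finite union of linear subspaces.

*Proof.* By (2), a doubling kernel that vanishes on a segment vanishes on the whole line through it. This gives necessity in (a). It also gives necessity in (b), where the zero set is a finite union of polyhedral cones and must contain the span of each.

For sufficiency in (a), note that $\psi$ is asymptotic to a constant times a power at both $0$ and $\infty$. Hence $\psi(2s)/\psi(s)$ is bounded. Also $\|w\|$ is doubling by Lemma 3.1, so $V$ is doubling.

In (b), $V$ is comparable to the distance from its zero set. One direction is Lipschitz continuity, and the other is Hoffman's error bound on each cone of linearity. The distance from a finite union of subspaces is a minimum of norms of linear maps, so it is doubling by Lemma 3.1. ∎

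**Example 8.3 (beyond polynomials).** Let $V(a,b)=|ab-1|$ for $a\ge0$, and $V(a,b)=1+|ab|$ for $a\le0$. Then $|ab-1|\le V\le|ab-1|+2$.

Let $\lambda$ be the maximum of $V$ along a curve of degree $D$ on $[0,1]$. Then $|ab-1|\le C\lambda$ on $[0,2]$, for some $C=C(D)\ge1$. If $C\lambda<1$, then $a$ is positive on $[0,1]$ and never vanishes on $[0,2]$, so $V\le C\lambda$ there. Otherwise $V\le3C\lambda$ on $[0,2]$. Thus $V$ is doubling.

Its zero set is one branch of a hyperbola. In contrast, every function built from absolute values of polynomials by the operations of Lemma 3.1 has an algebraic zero set. Hence $V$ is comparable to none of them.

**Example 8.4 (lines do not suffice).** Let $V(a,b)=|b-a^2|+\min(a,0)^2$. Consider a line on which $a$ has slope $a'$. If $a$ does not change sign on $[0,2]$, then $V$ is a sum of absolute values of polynomials there. Otherwise $a^2\le4a'^2$ on $[0,2]$, while $\max_{[0,1]}|b-a^2|\ge a'^2/8$. So $V$ is doubling along lines. Along the parabola $(s,s^2)$ it equals $\min(s,0)^2$, so it falls in case (ii).

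## 9 Conclusion and Open Problems

Whether the mixtures of a kernel can be compressed is decided by its behavior along single polynomial curves. The answer does not depend on the number of components or on the approximation factor.

**Limitations.** The exponent in Theorem 4.2 comes from a compactness argument, and we have no explicit bound on it. For Gaussians, we therefore do not improve the known quantitative bounds. The greedy scan uses the kernel, whereas the construction in [Kfi19] does not. The dimension in Theorem 8.1(ii) depends on $V$, so the theorem does not classify kernels in each fixed dimension.

**Further improvements and open problems.** Is it enough to test curves up to a degree that can be computed from $V$? If so, the dichotomy is decidable. It would also be interesting to bound the exponent in terms of $k$, $d$ and the degrees of the polynomials that define $V$, and to extend the classification to kernels defined with exponentials and logarithms.
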